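\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\out}{\mathsf{out}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\cl}{\operatorname{cl}}

\begin{document}

\title{Sparse Binarized Layers Whose Small Local Circuits Are Hard for Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Inter-neuron factoring speeds up SAT-based verification of binarized neural
networks by sharing counters among neurons. For every $\epsilon>0$ we construct
sparsely connected layers with $E$ weights which factoring shrinks to size
$O(E^{1-\delta})$, for some $\delta>0$, but on which resolution can use almost
none of this saving. A fixed safety property has polynomial-size proofs without
factoring, and also after a factoring of size $O(E/\log E)$. It needs proofs of
size $2^{\Omega(E^{1/3-\epsilon})}$ after \emph{every} factoring of size
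$o(E/\log E)$, nested to any depth, with arbitrary counters encoded module by
module. The obstacle extends to arbitrary Boolean circuits that are local,
meaning that each output reads only the inputs of its neuron. Every such circuit
with $o(E)$ gates needs equally long proofs of equivalence to the sequential
counters that follow the input order. Both size thresholds are optimal up to
constant factors.
\end{abstract}

\section{Introduction}

Neural networks in embedded systems have to be cheap to run, and in
safety-critical systems they also have to be verified. Binarized Neural Networks
(BNNs)~\cite{bnn} help on both counts. A binarized neuron counts the inputs that
agree with its weights, so a network and a risk property form a combinational
circuit, the miter, which can be handed to a SAT solver.

Cheng, N\"uhrenberg, Huang and Ruess~\cite{cheng} observed that neurons with
partly equal weights can share counters. This \emph{inter-neuron factoring}
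roughly halved most of their solving times. They proved that optimal factoring
is NP-hard and therefore used a heuristic. This suggests that better factoring
algorithms, or better logic synthesis, would lead to much faster verification.

We ask how far this route can lead if the optimizer has unlimited time. We
measure the solver by the size of resolution refutations, which bounds from
below, up to a polynomial, the running time of plain clause learning~\cite{bks}.
Our answer is a family of sparsely connected layers with a parameter $D$, which
ranges from a large constant to a fixed power of the number of weights.

\begin{itemize}
\item Factoring can shrink the layer by a factor $\Theta(D)$. It can shrink it by
a factor $\Omega(\log D)$ and keep a polynomial-size safety proof (Theorem~1).
\item Every factoring that gains more than a sufficiently large multiple of
$\log D$ makes the safety proof exponentially long, under every encoding that
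keeps the counters as separate modules (Theorem~2).
\item If arbitrary Boolean circuits are allowed, subject only to the
connectivity of the layer, then resolution cannot efficiently certify a gain of
more than a constant factor against the unoptimized circuit (Theorem~3).
\end{itemize}

The risk property is a disjunction of conditions of the kind tested
in~\cite{cheng}: two outputs reach $90\%$ at the same time. Each condition is
impossible by a constant margin, as one sees by adding two linear forms.

Section~2 fixes the model. Section~3 gives the construction and the theorems,
and Section~4 evaluates the bounds. Section~5 discusses earlier work and
Section~6 concludes. All proofs are in the appendix.

\section{Preliminaries}

Inputs $x_p$ and weights $w_{\nu,p}$ take values $\pm1$. A neuron $\nu$ is
connected to a set $X_\nu$ of inputs. We consider an output layer without
biases. As in~\cite{cheng} it has no activation function, so
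$\out_\nu=\sum_{p\in X_\nu}w_{\nu,p}x_p$. The number of weights is
$E=\sum_\nu|X_\nu|$. Logarithms have base~2. The \emph{support} of a node in a
circuit is the set of inputs that have a path to it.

\begin{definition}[counting circuit]
A \emph{unit} computes a sum, with signs $\pm1$, of two or more operands with
pairwise disjoint supports. Operands are inputs or earlier units. A
\emph{counting circuit} for a layer is a system of units in which every
$\out_\nu$ is computed by a unit, and every unit contributes to some
$\out_\nu$. Its \emph{size} is the total number of operands.
\end{definition}

The unfactored circuit has one unit per neuron and size $E$. A factoring $(I,J)$
in the sense of~\cite{cheng} consists of neurons $I$ whose weights agree on the
inputs $J$. It adds one unit and replaces $|I||J|$ operands by $|I|+|J|$.
Counting circuits include all families of non-overlapping factorings. They also
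allow nested factorings and the reuse of negated sums.

Our risk property will be a disjunction of \emph{conditions}, each on two
outputs.

\begin{definition}[modular encoding]
Every input is a Boolean variable. Every unit has its own result variables, with
a fixed code for each of its possible values. Every condition has one result
variable, its indicator. A \emph{modular encoding} is a conjunction of CNFs,
called \emph{modules}: one for each unit, one for each condition, and one for
the disjunction. A module mentions only the variables of its operands and its
result, and private variables. We require the following.
\begin{enumerate}
\item If each operand of a unit or condition carries the code of one of its
possible values, and the result variables carry the code of the correct result,
then the private variables can be set so as to satisfy the module.
\item The module of the disjunction can be satisfied under every assignment to
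the indicators that makes one of them true.
\end{enumerate}
\end{definition}

Thus a unit may be implemented by adder trees, sequential counters, totalizers
or sorting networks, in any operand order and with any number of variables. Our
upper bounds use the \emph{standard encoding}. Here a unit adds its operands one
at a time, in a specified order, and stores the number of $+1$ terms in
$\ell=\lceil\log(E+1)\rceil$ bits. All modules are polynomial-size circuits,
translated to CNF gate by gate (the Tseitin encoding).

Resolution derives $A\vee B$ from $A\vee v$ and $B\vee\neg v$. We also allow
weakening. The \emph{size} of a refutation is its number of clauses.

\section{Limits of Factoring in SAT-Based Verification}

Throughout, $K$ is a sufficiently large absolute constant, $D\ge K$ is an
integer, and $q\ge D^7$ is a prime. All constants hidden in asymptotic notation
in this section and in the appendix are absolute.

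\subsection{From finite geometry to a BNN}

For $1\le i\le D$ let $u_i=(1,i,i^2,i^3)\in\mathbb F_q^4$. Any four of these
vectors are linearly independent. A \emph{track} is an affine line with
direction $u_i$ for some $i$. A \emph{plane of type} $\{i,k\}$ is a coset of the
span of $u_i$ and $u_k$, where $i\ne k$. There are $\binom D2q^2$ planes. By
linear independence,
\begin{equation}\label{eq:meet}
\text{two distinct planes meet in a track, in a point, or not at all.}
\end{equation}
The \emph{rows} of a plane are the $q$ level sets of the first coordinate in it.
The \emph{lines} of a plane are its $2q$ tracks and its $q$ rows. Each point of
the plane lies on three of its lines, and two lines share at most one point.

The inputs will be a set $P\subseteq\mathbb F_q^4$. Write $X_\Pi=P\cap\Pi$. A
\emph{crossing} of a set of lines is a point of $P$ that lies on at least two of
them.

\begin{lemma}\label{lem:exists}
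There are a set $P$, maps $\chi_1,\dots,\chi_D:P\to\{\pm1\}$, and a set
$\mathcal P$ of at least half of the planes, with the following properties.
\begin{enumerate}
\item[(a)] Every track and every row contains at most $2D$ points of $P$.
\item[(b)] If $\Pi\in\mathcal P$ has type $\{i,k\}$, then
$qD/2\le|X_\Pi|\le2qD$, and $\chi_i\ne\chi_k$ on at least a third of $X_\Pi$.
\item[(c)] Any $t\le q/(8D^2)$ lines of a plane in $\mathcal P$ have at most
$2t$ crossings.
\item[(d)] Take a system of units of size $s\le8D^2$ over the inputs on one
track. Take $r$ pairs $(g,i)$ such that the unit $g$ computes
$\pm\sum_{p\in\supp g}\chi_i(p)x_p$, and units paired with the same $i$ have
disjoint supports. Then $\sum_{(g,i)}|\supp g|\le10(s+r)\log D$.
\end{enumerate}
\end{lemma}

The layer $N(q,D)$ has inputs $P$, in lexicographic order. For each
$\Pi\in\mathcal P$ of type $\{i,k\}$ it has two neurons $(\Pi,i)$ and $(\Pi,k)$.
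Both are connected to $X_\Pi$, with weights $\chi_i$ and $\chi_k$ respectively.
There are at most $2Dq^3$ inputs and at most $D^2q^2$ neurons, and
$E=\Theta(D^3q^3)$. The risk is that both neurons of some plane match at least
$90\%$ of their inputs:
\[
\phi_{risk}=\bigvee_{\Pi\in\mathcal P}
\bigl(\out_{\Pi,i}\ge0.8|X_\Pi|\ \wedge\ \out_{\Pi,k}\ge0.8|X_\Pi|\bigr).
\]
The layer is safe, because (b) gives
$\out_{\Pi,i}+\out_{\Pi,k}\le\frac43|X_\Pi|$.

\subsection{Counting circuits}

We first record what factoring can achieve on this layer.

\begin{theorem}
The minimum size of a counting circuit for $N(q,D)$ is $\Theta(E/D)$, and
non-overlapping factorings attain this order. The unfactored circuit, and also a
counting circuit of size $O(E/\log D)$, have standard encodings with
$\phi_{risk}$ whose shortest resolution refutations have size $E^{O(1)}$.
\end{theorem}

The short proofs run through the two counters of a plane in step. To save more
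than a logarithmic factor, however, most neurons $(\Pi,i)$ must count mainly
along the direction $u_i$. The two neurons of a typical plane then group the
same inputs in incompatible ways. By~\eqref{eq:meet}, no other neuron sees more
than one track of this plane, and we show that such neurons cannot help.

\begin{theorem}[Hardness after factoring]
For every counting circuit for $N(q,D)$ of size at most $E/(K\log D)$, and every
modular encoding of it with $\phi_{risk}$, every resolution refutation has size
$2^{\Omega(q/D^6)}$.
\end{theorem}

\subsection{Arbitrary local circuits}

Logic synthesis need not produce counting circuits. It could even build the
safety property into the outputs, which would make the safety proof trivial. The
work then moves to proving that the optimized circuit is correct, so this is the
task we consider.

\begin{definition}[local circuit]
A \emph{local circuit} for a layer is a Boolean circuit, with arbitrary gates of
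fan-in at most two, that outputs for each neuron $\nu$ the number of matching
inputs in $\ell$ bits. The supports of these bits must lie in $X_\nu$, and every
gate must contribute to some output.
\end{definition}

The \emph{baseline} is the unfactored circuit in the standard encoding, where
each neuron adds its inputs in lexicographic order. The \emph{equivalence miter}
of a local circuit is the Tseitin encoding of this circuit, the baseline, the
XORs of corresponding output bits, and the OR of these XORs, which is asserted.

\begin{theorem}[Hardness after local optimization]
The layer $N(q,D)$ has a local circuit with $O((E/D)\log D)$ gates. It has one
with $O(E)$ gates whose equivalence miter has a resolution refutation of size
$E^{O(1)}$. For every local circuit with at most $E/K$ gates, every resolution
refutation of the equivalence miter has size $2^{\Omega(q/D^6)}$.
\end{theorem}

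\section{Instantiation and Evaluation}

Fix $\epsilon>0$. Put $\theta=\min(1/7,\epsilon/3)$ and
$D=\lfloor q^\theta\rfloor$, and let $q$ grow. Then $D=\Theta(E^\delta)$ for
$\delta=\theta/(3+3\theta)$, and $q/D^6=\Omega(E^{1/3-\epsilon})$.
Table~\ref{tab} lists the resulting bounds. In particular, every algorithm that
approximates the smallest counting circuit within a factor $o(E^\delta/\log E)$
turns this easy verification problem into an exponentially hard one.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & counting circuits & local circuits\\
 & (safety) & (equivalence)\\
\hline
achievable size & $O(E^{1-\delta})$ & $O(E^{1-\delta}\log E)$\\
achievable with polynomial proofs & $O(E/\log E)$ & $O(E)$\\
forces proofs of size $2^{\Omega(E^{1/3-\epsilon})}$ & $o(E/\log E)$ & $o(E)$\\
\hline
\end{tabular}
\caption{Circuit sizes for $D=\lfloor q^\theta\rfloor$. Constants may depend on
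$\epsilon$.}
\label{tab}
\end{table}

At the other end, let $D$ be a sufficiently large constant. The neurons have
fan-in at most $F=2qD$, and the lower bounds become $2^{\Omega(F)}$. For
standard encodings this is optimal, since enumerating the inputs of one plane at
a time gives a refutation of size $2^FE^{O(1)}$.

\section{Related Work}

The hardness results of Cheng et al.~\cite{cheng} concern the search for a
factoring, whereas ours concern the formula that results from it. Narodytska et
al.~\cite{narodytska} encode single neurons by sequential counters. Jia and
Rinard~\cite{jia} use sparse weights and a solver with native cardinality
constraints. Counting circuits are a signed form of the addition circuits
studied, for example, by Find et al.~\cite{find}. The logarithmic saving in
Theorem~1 is Lupanov's table method~\cite{lupanov}.

The closest earlier result is due to Chew, de Colnet, Slivovsky and
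Szeider~\cite{chew}. They show that resolution needs exponential size to compare
two encodings of one parity constraint in randomly related orders. That
incompatible orders cause hardness is also the idea behind our construction.
Conflicting counts on a bipartite graph appear in the subset cardinality
formulas proved hard by Mik\v sa and Nordstr\"om~\cite{miksa}. For multipliers,
Beame and Liew~\cite{beame} give short proofs of several identities, and
Liew~\cite{liew} proves that associativity is exponentially hard. In these works
the hard formulas have a prescribed structure. We are not aware of an earlier
result in which the small size of a local circuit, whatever its structure,
forces long proofs while a polynomially larger circuit has short ones.

Our lower-bound criterion, Lemma~\ref{lem:core}, adapts Sokolov's heavy-width
method~\cite{sokolov} for the local extension variables of Alekhnovich et
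al.~\cite{abrw}, with a standard closure argument. The proof of Theorem~3 uses a
simple form of the density-restoring step of G\"o\"os et al.~\cite{goos}.

\section{Conclusions}

Circuit size can be a misleading objective for SAT-based verification. On our
layers a polynomial saving exists, but short resolution proofs permit only a
logarithmic saving for safety and a constant one for equivalence. A factoring
heuristic may therefore do better to keep a common summation order for neurons
that the property compares.

The results are asymptotic and use sparse connectivity in an essential way. We
leave open whether fully connected layers show the same polynomial gap, and
whether locality can be removed from Theorem~3. The bounds do not cover
reasoning beyond resolution, such as Gaussian elimination, cutting planes, or
unrestricted introduction of new variables.

\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:exists}}

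Put each point into $P_0$ independently with probability $D/q$, and choose all
signs $\chi_i(p)$ independently and uniformly. Call a track or row \emph{bad} if
it violates (a) for $P_0$, or if it is a track that violates (d). Let $P$ be
$P_0$ without the points on bad tracks and rows. Then (a) and (d) hold for $P$.

Condition on $p\in P_0$. By the Chernoff bound, a given line through $p$
violates (a) with probability at most $e^{-D/3}$. Now fix $P_0$ and a track with
at most $2D$ points. A system of size $s\le8D^2$ has at most $4D^2$ units. It is
described by giving, for each operand, a node, a sign and an end-of-unit flag.
So there are at most $(24D^2)^s\le D^{3s}$ systems, and at most $D^{4r}$ choices
of $r$ pairs. By disjointness, the signs fit a given choice with probability
$2^{r-\sum|\supp g|}$. Hence (d) fails with probability at most
\[
\sum_{s,r\ge1}D^{3s+4r}\,2^r\,D^{-10(s+r)}\le D^{-9}.
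\]
The point $p$ lies on $D$ tracks and $\binom D2$ rows. It is therefore deleted
with probability at most $D^2e^{-D/3}+D^{-8}\le1/D$.

Fix a plane of type $\{i,k\}$. With probability $1-e^{-\Omega(qD)}$ it contains
$(1\pm0.01)qD$ points of $P_0$, of which at least $0.49qD$ have
$\chi_i\ne\chi_k$. By Markov's inequality it loses more than $0.01qD$ points
with probability at most $100/D$. Outside these exceptions (b) holds. Since $t$
lines intersect in at most $t^2/2$ points, (c) fails with probability at most
\[
\sum_{1\le t\le q/(8D^2)}\binom{3q}{t}\binom{\lfloor t^2/2\rfloor}{2t}
\Bigl(\frac Dq\Bigr)^{2t}
\le\sum_{1\le t\le q/(8D^2)}\Bigl(\frac{4tD^2}q\Bigr)^t\le\frac{16D^2}q .
\]
Thus the expected fraction of planes with (b) and (c) exceeds $1/2$. Choose an
outcome that attains the expectation. \qed

\subsection*{Proof of Theorem 1}

\paragraph{Pieces.}
Call a node \emph{narrow} if its support lies in a track, and \emph{wide}
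otherwise. By~\eqref{eq:meet}, a wide node contributes to the neurons of only
one plane.

Operands have disjoint supports, so the nodes below a neuron $(\Pi,i)$ form a
tree. Each node $g$ of this tree computes $\pm\sum_{p\in\supp g}\chi_i(p)x_p$.
The root is wide by (a) and (b). The \emph{pieces} of the neuron are the narrow
nodes of its tree that have a wide parent. Their supports partition $X_\Pi$. A
wide unit lies in at most two trees. Hence, in a counting circuit of size $s$,
\begin{equation}\label{eq:pieces}
\sum_\nu(\text{number of pieces of }\nu)\le2s .
\end{equation}

\paragraph{Sizes.}
A piece has at most $2D$ points, so \eqref{eq:pieces} gives $s\ge E/(4D)$.
Conversely, for each track $\lambda$ of direction $u_i$, let $J=P\cap\lambda$
and let $I$ consist of the neurons $(\Pi,i)$ with $\lambda\subset\Pi$. Use the
factoring $(I,J)$ whenever $|I|,|J|\ge2$. These factorings do not overlap, and
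the resulting size is at most $D|P|+q\cdot D^2q^2=O(E/D)$.

For the intermediate circuit put $b=\lfloor\frac12\log D\rfloor$. Cut the inputs
on each track into segments of $b$ points and at most one shorter segment. In a
plane of type $\{i,k\}$ with $i<k$, let \emph{both} neurons add up the segments
of the tracks of direction $u_i$. Use one unit for each segment and each weight
pattern needed on it; a one-point segment needs no unit. The size is at most
\[
2^bD|P|+E/b+q\cdot D^2q^2=O(E/\log D).
\]

\paragraph{Short refutations.}
We use the following \emph{case analysis}. Let $V$ be a set of $O(\log E)$
variables. Suppose that a clause over $V$ follows from clauses over $V$ already
derived, together with the Tseitin clauses of a polynomial-size circuit whose
inputs lie in $V$. Then the clause has a polynomial-size derivation. Indeed,
every assignment to $V$ that falsifies it leads to a conflict by unit
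propagation. This yields the clause excluding that assignment, and these
polynomially many clauses resolve to the desired one.

In the unfactored and in the intermediate circuit, order the operands in the
same way for the two neurons of a plane. Both are then computed along the same
binary tree of additions. For each node of this tree, derive the clauses that
exclude those joint values of the two partial sums which no input produces. The
two children have disjoint supports, so values attainable at each child are
attainable together. Hence the clauses for a node follow from those for its
children by case analysis. At the root, case analysis shows that the indicator
of the plane is false, because the layer is safe. Unit propagation then refutes
the disjunction. \qed

\subsection*{A criterion for long refutations}

Fix $\Pi\in\mathcal P$ and a set $X\subseteq X_\Pi$ of \emph{free} points. From
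now on, lines are lines of $\Pi$. Suppose that each line $\lambda$ has a
distribution $\mu_\lambda$ on the assignments to $X\cap\lambda$. Call an
assignment \emph{admissible} for $\lambda$ if it has positive probability. The
distributions are \emph{$\eta$-spread} if, under each $\mu_\lambda$, every
pattern on at most $13$ points of $X\cap\lambda$ has probability at least
$\eta$.

A \emph{local model} of a CNF interprets each variable as a Boolean function of
$x\in\{\pm1\}^X$. A variable \emph{belongs} to every line $\lambda$ such that
its function depends only on $X\cap\lambda$. We require that each clause has a
line $\lambda$ such that all its variables belong to $\lambda$, and the clause
is true under all assignments admissible for $\lambda$.

\begin{lemma}\label{lem:core}
If a CNF has a local model with $\eta$-spread distributions, where $\eta>0$,
then each of its resolution refutations has size $2^{\Omega(\eta q/D^6)}$.
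\end{lemma}

\begin{proof}
Put $R=q/(8D^2)$, $h=\lfloor R/5\rfloor$ and $\tau=\lfloor h/(34D^2)\rfloor$.
For a clause $C$, let $F_\lambda(C)$ be the set of assignments to $X\cap\lambda$
that falsify all literals of $C$ whose variables belong to $\lambda$. Call
$\lambda$ \emph{heavy} for $C$ if $\mu_\lambda(F_\lambda(C))\le1-\eta$. Let
$H(C)$ be the set of heavy lines. Suppose that a refutation has fewer than
$\exp(\eta h\tau/(6q))$ clauses. As $h\tau/q=\Omega(q/D^6)$, it suffices to
derive a contradiction.

\emph{Step 1: a restriction.}
Join two lines if they share a free point. This graph has degree at most $4D$,
so a ball of radius two contains at most $17D^2$ lines. Choose $\tau$ lines in
turn, each uniformly among those at distance at least three from the earlier
ones. Assign each chosen line according to its distribution. Call the set of
chosen lines $T$ and the combined assignment $\rho$. A clause $C$
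\emph{survives} if $\rho|_\lambda\in F_\lambda(C)$ for all $\lambda\in T$.

If $|H(C)|\ge h$, then at every step at least $h/2$ heavy lines are available,
among at most $3q$ lines. So $C$ survives with probability at most
$(1-\eta h/(6q))^\tau$. By the union bound we can fix $T$ and $\rho$ so that
every surviving clause of the refutation has fewer than $h$ heavy lines.

\emph{Step 2: closure.}
Call a set $U$ of lines \emph{closed} if every line outside $U$ has at most
seven free points on lines of $U$. The set $T$ is closed, since every other line
has at most one such point. The least closed superset $\cl(H)$ of a set $H$ is
obtained by adding offending lines one at a time. It is monotone in $H$.

Each addition exhibits eight crossings. A point is exhibited at most twice,
because it lies on three lines. So $j$ additions give at least $4j$ crossings
among $|H|+j$ lines. If $2|H|+1\le R$, then (c) rules out $j=|H|+1$, and hence
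$|\cl(H)|\le2|H|$.

Also by (c), every nonempty set of at most $R$ lines contains a line with at
most six of the set's crossings. Removing such lines one by one and reversing
the order, we can list the set so that each line has at most six free points on
earlier lines.

\emph{Step 3: a walk through the refutation.}
We walk from the empty clause to an initial clause. At a clause $C$ we keep an
assignment $\alpha$ to the free points on the lines of $U=\cl(T\cup H(C))$ such
that
\begin{center}
$\alpha$ extends $\rho$, and $\alpha|_\lambda$ is admissible and lies in
$F_\lambda(C)$ for all $\lambda\in U$.
\end{center}
At the empty clause $U=T$ and $\alpha=\rho$ will do. The invariant implies that
$C$ survives, so $|H(C)|<h$.

Let $C$ be obtained by resolving on $v$. If the function of $v$ is constant, put
$Q=\emptyset$. Otherwise let $Q$ be the set of lines to which $v$ belongs; it
has between one and three elements. Put $U'=\cl(T\cup H(C)\cup Q)$. Since
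$4h+5\le R$, Step~2 gives $|U'|\le R$.

Extend $\alpha$ to the lines of $U'\setminus U$, in the order given by Step~2.
When a line $\lambda$ is reached, at most $7+6=13$ of its points are assigned.
Their pattern has probability at least $\eta$. The line is not heavy, so
$\mu_\lambda(F_\lambda(C))>1-\eta$. Thus the pattern has an admissible extension
in $F_\lambda(C)$, and we take it.

Now $\alpha$ determines $v$. Move to the premise $C'$ whose literal on $v$ is
false. Then $\alpha|_\lambda\in F_\lambda(C')$ for all $\lambda\in U'$. For
$\lambda\notin Q$ we have $F_\lambda(C')\supseteq F_\lambda(C)$, so
$H(C')\subseteq H(C)\cup Q$. Hence $\cl(T\cup H(C'))\subseteq U'$, and
restricting $\alpha$ restores the invariant. A weakening step is treated in the
same way with $Q=\emptyset$.

An initial clause $C$ has a line $\lambda$ for which $F_\lambda(C)$ contains no
admissible assignment. This line is heavy, which contradicts the invariant. \qed
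\end{proof}

\subsection*{Proof of Theorem 2}

Let the counting circuit have size $s\le E/(K\log D)$. We construct a local
model of its encoding.

\paragraph{Choosing a plane.}
A piece of $(\Pi,i)$ with at least two points lies on a track of $\Pi$. Call it
a \emph{block} of this neuron if the track has direction $u_i$, and
\emph{foreign} otherwise.

Fix a track $\lambda$. Let $s_\lambda$ be the size of the system of units
supported in $\lambda$. These units serve only the at most $2D$ neurons whose
planes contain $\lambda$. In the tree of each such neuron they form a forest
with at most $2D$ leaves, and thus with at most $4D$ operands. So
$s_\lambda\le8D^2$. If $u_i$ is not the direction of $\lambda$, then at most one
neuron $(\Pi,i)$ has $\lambda\subset\Pi$. Therefore (d) applies to the foreign
pieces on $\lambda$, each paired with the index of its neuron.

Sum over all tracks, using $\sum_\lambda s_\lambda\le s$ and~\eqref{eq:pieces}.
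The support sizes of the foreign pieces of all neurons add up to at most
$30s\log D$. Let $M_\Pi$ be the number of pieces of the two neurons of $\Pi$,
plus the total support size of their foreign pieces. Then
\[
\sum_\Pi M_\Pi\le32s\log D\le\frac{64}K\sum_\Pi|X_\Pi| .
\]
Put $L=260$. As $K$ is large, some plane $\Pi$ has
$(L+1)M_\Pi\le|X_\Pi|/20$. Fix this plane, and let $\{i,k\}$ be its type.

\paragraph{Free points and distributions.}
Start with the points of $X_\Pi$ where $\chi_i\ne\chi_k$. Discard those that
fail to lie in a block of each of the two neurons. This discards at most $M_\Pi$
points. Then, while some block contains between $1$ and $L-1$ remaining points,
discard these. Let $X$ be what is left. In total at most $|X_\Pi|/20$ points
were discarded, and every block has no free point or at least $L$ of them. Fix
all inputs outside $X$ to $x_p=\chi_i(p)$.

Split the free points of each block into groups of at least $L$ and fewer than
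$2L$ points. On a track of direction $u_j$, where $j\in\{i,k\}$, the groups of
the neuron $(\Pi,j)$ partition the free points. Define $\mu_\lambda$ as follows.
Independently in each of these groups, choose $13$ points uniformly and set
$x_p=-\chi_j(p)$ on them. Set $x_p=\chi_j(p)$ on the other points of the group.
On rows use the uniform distribution. A pattern on at most $13$ points meets at
most $13$ groups and can be completed in each. So the distributions are
$2^{-26L}$-spread.

\paragraph{Pretended values.}
A block takes the same value under all admissible assignments to its track. A
piece without free points is constant. Call these constants the \emph{pretended}
values of the pieces of $\Pi$. A piece common to both neurons has no free point,
so there is no conflict. Give each wide unit of $\Pi$ the signed sum of the
pretended values of its operands. Since supports are disjoint, this is a
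possible value of the unit.

In its pretended value, each of the two neurons mismatches at most
$13|X|/L\le|X_\Pi|/20$ free points. Among the fixed points it mismatches only
discarded ones. Both pretended outputs are therefore at least $0.8|X_\Pi|$.

\paragraph{The local model.}
For each unit or condition and each choice of operand values, fix one satisfying
assignment of the private variables. Evaluating the circuit now makes each
variable of these modules a function of $x\in\{\pm1\}^X$, which we call its
\emph{true} function. The true function of every indicator is constantly false,
because the layer is safe.

Interpret the result variables of the pieces and wide units of $\Pi$ by the
codes of their pretended values. Set the indicator of $\Pi$ to true. Choose
constants for the private variables of the wide units of $\Pi$, the condition of
$\Pi$ and the disjunction, so that these modules are satisfied. Definition~2
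allows this. Give all other variables their true functions.

Each remaining module is a narrow unit, or a wide unit or condition of another
plane. By~\eqref{eq:meet}, all free points in its support lie on one track
$\lambda$ of $\Pi$. So all its variables belong to $\lambda$, and their true
functions satisfy it. The only variables in it that we have changed are result
variables of pieces of $\Pi$. If such a piece has no free point, its pretended
value is its true value. Otherwise it is a block with at least two points on
$\lambda$, so $\lambda$ is its track. Its two values then agree under every
admissible assignment to $\lambda$.

We have a local model, and Lemma~\ref{lem:core} gives the bound. \qed

\subsection*{Proof of Theorem 3}

\paragraph{Upper bounds.}
A balanced tree of ripple-carry adders sums $t$ numbers of $b$ bits with $O(tb)$
gates. For each track of direction $u_i$, count once the inputs on it that match
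$\chi_i$. Then let each neuron $(\Pi,i)$ add its $q$ track counts. This local
circuit has $O(D|P|+D^2q^3\log D)=O((E/D)\log D)$ gates.

Alternatively, give each neuron its own balanced tree over its inputs in
lexicographic order. This takes $O(E)$ gates. Let $S_0=0,S_1,\dots$ be the
partial counts of the neuron in the baseline. For a tree node with result $y$
that covers positions $a,\dots,b$, derive the clauses expressing
$S_b\equiv S_{a-1}+y\pmod{2^\ell}$. The case analysis in the proof of Theorem~1
gives them at a leaf from one adder of the baseline, and at an inner node from
the clauses for its children. At the root they imply that all XORs of the neuron
are false. This yields a polynomial-size refutation.

\paragraph{Choosing a plane.}
Let $B$ be a local circuit with at most $E/K$ gates. Define narrow and wide
nodes as before. By locality and~\eqref{eq:meet}, a wide gate contributes to the
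outputs of only one plane. So some plane $\Pi$ has at most $2|X_\Pi|/K$ wide
gates. Fix the inputs outside $\Pi$ arbitrarily.

The \emph{interface} consists of the narrow nodes of $B$, including inputs, that
feed a wide gate of $\Pi$ or are output bits of $\Pi$. Consider the values of
the interface, together with the sums of both neurons of $\Pi$ over each row.
The logarithm of the number of possible outcomes is at most
\[
\frac{4|X_\Pi|}K+2\ell+2q\log(2D+1)\le2^{-20}|X_\Pi| .
\]
Hence all these quantities are constant on some set
$\Omega\subseteq\{\pm1\}^{X_\Pi}$ of density at least $2^{-2^{-20}|X_\Pi|}$. The
wide gates of $\Pi$ are then constant on $\Omega$ too.

\paragraph{Free points and distributions.}
Suppose that some pattern on $j\le14$ unfixed points has probability below
$2^{-15}$ under the uniform distribution on $\Omega$. Fix these points to their
most likely pattern and restrict $\Omega$ accordingly. The density of $\Omega$
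in the cube of unfixed points grows by a factor of at least
\[
2^j\cdot\frac{1-2^{-15}}{2^j-1}\ge1+2^{-15}.
\]
Since $\log(1+2^{-15})\ge2^{-15}$, this can be repeated at most $|X_\Pi|/32$
times. When it stops, some point $p^*$ is still unfixed, and every pattern on at
most $14$ unfixed points has probability at least $2^{-15}$.

Split $\Omega$ into $\Omega^+$ and $\Omega^-$ according to the value of
$x_{p^*}$. Fix $x_{p^*}=+1$, and let $X$ be the remaining unfixed points. For
the row through $p^*$, let $\mu_\lambda$ be the marginal on $X\cap\lambda$ of
the uniform distribution on $\Omega^-$. For every other line use the marginal of
$\Omega^+$. These distributions are $2^{-15}$-spread.

Let $x^*$ be obtained from an element of $\Omega^-$ by changing $x_{p^*}$ to
$+1$. Together with the fixed inputs, every admissible assignment to a row gives
both neurons the same row sums as $x^*$. The total counts at $x^*$ differ by one
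from their constant values on $\Omega$.

\paragraph{The local model.}
Interpret the interface and the wide gates of $\Pi$ by their constant values on
$\Omega$. In the two baseline counters of $\Pi$, interpret the partial counts at
the ends of rows by their values at $x^*$. Evaluate the other gates of these
counters from the inputs of their own row and the constant count at the start of
that row. Give the inputs, the other gates of $B$ and the other baseline
counters their true functions. Set the XORs of the other planes to false, which
is their true function because $B$ is correct. Evaluate the XORs of $\Pi$ and
the final OR on the constants chosen so far.

The circuit $B$ now reports for $\Pi$ the counts on $\Omega$, while the baseline
reports those at $x^*$. So the OR is true. The clauses of the OR, and of the
XORs and wide gates of $\Pi$, contain only constants and are satisfied.

A clause of a baseline counter of $\Pi$ depends on a single row. It holds under
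the admissible assignments to this row, since they have the row sums of $x^*$.
Note that an input in the interface is constant on $\Omega$, so it is a fixed
point and keeps its true value.

Every remaining gate is narrow or serves another plane. Its support meets $\Pi$
within one track $\lambda$, so the variables of its clauses belong to $\lambda$.
An admissible assignment to a track is the restriction of an element of
$\Omega^+$. Under it, each interface node in these clauses has its constant as
its true value. The clauses therefore hold.

We have a local model, and Lemma~\ref{lem:core} completes the proof. \qed

\end{document}
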